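\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{mathtools,amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage{hyperref}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\theoremstyle{plain}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{proposition}{\textbf{Proposition}}

\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\tO}{\widetilde{O}}

\title{Observable All-Time Error Bounds for Contractive Stochastic Approximation and $\sqrt{N}$ Regret for Greedy Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two copies of an asynchronous stochastic approximation with monotone, convex, contractive maps are run on the same samples, with a stepsize that is essentially the square of their difference. We show that, with high probability, this difference equals the error of the upper copy up to a factor between $1/2$ and $3/2$, in every component and at all times. No assumption is made on how the components are sampled. As a consequence, Watkins's Q-learning with these stepsizes, greedy actions and no exploration bonus has regret of order $\sqrt{|S||A|N}$, up to logarithms and a power of the effective horizon, in every finite discounted Markov decision process. With high probability it takes only finitely many suboptimal actions.
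\end{abstract}

\section{Introduction}\label{sec-intro}

An all-time concentration bound for a stochastic approximation asserts that, with high probability, the iterates stay close to their target at every time from some point on. Such bounds go back to work on lock-in probabilities \citep{Borkar02, Thoppe}. They were proved for contractive maps by \citet{Borkar21}. \citet{CBD} extended them to Markov noise controlled by the iterates, which covers asynchronous Q-learning. Later work treats multiplicative noise and heavy tails \citep{CMZ, Qian, Agrawal, Chandak26}.

\citet{CBD} closed by suggesting that their arguments might lead to regret bounds. The obstacle is that their theorem needs every state-action pair to be sampled with positive frequency, under a policy that is Lipschitz in the iterate. A learner with small regret has to abandon bad actions, and the greedy policy is discontinuous. \citet{Singh} let the sampling frequencies decay slowly. Under irreducibility and hitting time assumptions, they obtained regret close to $N^{9/10}$ after $N$ steps. This appears to be the best bound in the literature for the unmodified Q-learning recursion.

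The known model-free algorithms with regret of order $\sqrt N$ change the recursion. Most add an exploration bonus to the target \citep{Jin, Dong, Ji}. \citet{Tiapkin} instead maximize over an ensemble of estimates with randomized learning rates, restarted in stages. An older and simpler idea is to keep the recursion, start from large values and act greedily. \citet{EM} showed that this converges to a nearly optimal policy if the initial values are large enough, and \citet{Szita} proved polynomial bounds for a model-based counterpart. We show that, with suitable stepsizes, the simple idea attains the $\sqrt N$ rate.

The starting point is the form of the bound of \citet{CBD}. It is the sum of a term that carries the initial error and a term due to noise. Usually one wants the first term to die out quickly. We choose the stepsizes so that it dominates the second \emph{forever, but only just}. This can be done because the effect of the initial condition can be measured, by running a second copy of the algorithm on the same samples from another starting point. The results are as follows.

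\begin{itemize}
\item \emph{The error is observable} (Theorem \ref{thm-main}). Let $x_n\le z_n$ be the two copies and $x^*$ the target. With probability at least $1-\delta$,
\[
\tfrac12(z_n-x_n)\ \le\ z_n-x^*\ \le\ \tfrac32(z_n-x_n)\qquad\text{componentwise, for all } n\ge0 .
\]
The components may be sampled in any non-anticipating way. There is no irreducibility, mixing or continuity assumption, and no burn-in time.

\item \emph{Greedy Q-learning explores efficiently} (Theorem \ref{thm-greedy} and Corollary \ref{cor-pac}). Let $d$ be the number of state-action pairs and $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. With high probability, the regret is $\tO(\sqrt{dH^5N})$ for all $N$, and only finitely many suboptimal actions are ever taken. The sample complexity of exploration is $\tO(dH^7/\epsilon^2)$ for all $\epsilon$. The algorithm is not told $N$ or $\epsilon$.
\end{itemize}

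The last bound is the one that \citet{Dong} proved for Q-learning with bonuses. The dependence on $d$, $N$ and $\epsilon$ is optimal up to logarithms \citep{He, LH}. The powers of $H$ are larger than the minimax ones. Feedback in the stepsize cannot be dispensed with: no stepsize that depends on the visit count alone gives regret $\sqrt N$, whatever the initial value (Proposition \ref{prop-clock}).

Several ingredients have precedents. Coupled runs of a monotone recursion detect the loss of the initial condition in \citet{PW}. \citet{LiXie} use the distance between two coupled runs of stochastic gradient descent to decide when to reduce a constant stepsize. \citet{DORA} propagate visit counts through a reward-free temporal difference recursion and use the result to guide exploration. \citet{Wain} uses monotonicity to sandwich the error of Q-learning. Computable error bounds are given by \citet{EMM} and \citet{Dann19}, who put explicit confidence terms into upper and lower value estimates, and by \citet{BR}, who construct data-adaptive anytime envelopes for iterative algorithms. Here no confidence term enters either target, and the computed quantity bounds the error from below as well as from above.

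Section \ref{sec-main} states the main result and Section \ref{sec-proof} proves it. Section \ref{sec-conseq} derives convergence rates from it. Section \ref{sec-apps} treats Q-learning, and Section \ref{sec-concl} lists some open questions. Appendix A recalls the probabilistic inequalities that we use. Appendix B proves the lower bound for count-based stepsizes.

We write $\|\cdot\|$ for the maximum norm on $\R^d$, $x(i)$ for the $i$th component of $x$, and $\mathbf 1$ for the vector of ones. Inequalities between vectors are componentwise. Also, $t_+=\max(t,0)$, $I\{\cdot\}$ is an indicator, logarithms are natural, and $\tO$ hides logarithmic factors.

\section{Main Result}\label{sec-main}

Fix $\delta\in(0,1)$ and a filtration $\{\F_n\}$. For $n\ge0$ and $1\le i\le d$, consider
\begin{equation}\label{iteration}
\begin{aligned}
x_{n+1}(i)&=x_n(i)+a_n(i)I\{i\in Y_n\}\big(F^i_{n+1}(x_n)-x_n(i)\big),\\
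z_{n+1}(i)&=z_n(i)+a_n(i)I\{i\in Y_n\}\big(F^i_{n+1}(z_n)-z_n(i)\big).
\end{aligned}
\end{equation}
The two recursions differ only in their initial conditions. We assume the following.

\begin{itemize}
\item $Y_n\subseteq\{1,\dots,d\}$ is the set of components updated at time $n$. It is $\F_n$-measurable and otherwise arbitrary. Let $\nu_n(i)=\sum_{m=0}^nI\{i\in Y_m\}$.

\item $F^i_{n+1}:\R^d\to\R$ is an $\F_{n+1}$-measurable random function. Each realization is convex, is nondecreasing in every argument, and satisfies
\begin{equation}\label{contraction}
|F^i_{n+1}(x)-F^i_{n+1}(z)|\le\alpha\|x-z\|\qquad\forall\,x,z,
\end{equation}
for a fixed $\alpha\in(0,1)$.

\item There are a point $x^*\in\R^d$ and a constant $\sigma>0$ such that the noise $M_{n+1}(i)\coloneqq F^i_{n+1}(x^*)-x^*(i)$ satisfies, on $\{i\in Y_n\}$,
\begin{equation}\label{subgaussian}
E\big[e^{\lambda M_{n+1}(i)}\,\big|\,\F_n\big]\le e^{\lambda^2\sigma^2/2}\qquad\forall\,\lambda\in\R .
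\end{equation}
In particular, $x^*$ is a fixed point in conditional mean.

\item $x_0$ is deterministic and $z_0=x_0+B\mathbf 1$, where $B>0$ and $B\ge6\|x_0-x^*\|$. We call
\[
\psi_n\coloneqq(z_n-x_n)/B
\]
the \emph{width} at time $n$.

\item For $i\in Y_n$, the stepsize $a_n(i)$ is $\F_n$-measurable and satisfies
\begin{equation}\label{step}
0\le a_n(i)\le\bar a\big(\psi_n(i),\nu_n(i)\big),\qquad\text{where}\quad \bar a(y,k)\coloneqq\frac{\kappa\,y^2}{\ell(y)^4L(k)}
\end{equation}
and
\[
\ell(y)=3+\log\frac1y,\qquad L(k)=\log\frac{4dk^2}{\delta},\qquad \kappa=\min\Big\{1,\Big(\frac{(1-\alpha)B}{6\sigma}\Big)^2\Big\}.
\]
\end{itemize}

Subtracting the two recursions gives, for $i\in Y_n$,
\begin{equation}\label{width}
\psi_{n+1}(i)=(1-a_n(i))\psi_n(i)+a_n(i)\,\alpha\,y_{n+1}(i),\qquad y_{n+1}(i)\coloneqq\frac{F^i_{n+1}(z_n)-F^i_{n+1}(x_n)}{\alpha B}.
\end{equation}
If $\psi_n\in(0,1]^d$, then $a_n(i)\le1/81$ and $0\le y_{n+1}(i)\le\|\psi_n\|$. By induction, $\psi_n\in(0,1]^d$ for all $n$, so (\ref{step}) is well defined. Moreover, $\|\psi_n\|$ is nonincreasing. Individual components of $\psi_n$ can increase.

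\begin{theorem}\label{thm-main}
With probability at least $1-\delta$,
\begin{equation}\label{mainbound}
|x_n(i)-x^*(i)|\le\tfrac12\big(z_n(i)-x_n(i)\big)\qquad\forall\,n\ge0,\ 1\le i\le d .
\end{equation}
Equivalently,
\begin{equation}\label{twosided}
\tfrac12(z_n-x_n)\le z_n-x^*\le\tfrac32(z_n-x_n)\qquad\forall\,n\ge0 .
\end{equation}
In particular, on this event $z_n(i)>x^*(i)$ for all $n$ and $i$.
\end{theorem}

\noindent\textbf{Remark 1:} Suppose that all components are updated together with a common stepsize $a(n)$, and that $F^i_{n+1}(x+c\mathbf 1)=F^i_{n+1}(x)+\alpha c$. Then $\psi_n(i)=\prod_{k<n}(1-(1-\alpha)a(k))$. This is the factor that multiplies the initial error in \citet{CBD}, so the width is a componentwise, sample path version of that factor. A stepsize $a$ produces fluctuations of order $\sigma\sqrt a$, which the recursion can amplify by $1/(1-\alpha)$. Condition (\ref{step}) keeps the amplified fluctuations slightly below $B\psi_n(i)$.

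\medskip
\noindent\textbf{Remark 2:} Changing signs gives the theorem for concave maps, with $z_0=x_0-B\mathbf 1$. This is the version for cost minimization. Rescaling the components gives it for a weighted maximum norm with known weights. Compared with \citet{CBD}, we assume more about the maps, nothing about the sampling, and we constrain the stepsizes through the iterates.

\section{Proof of the Main Theorem}\label{sec-proof}

Replace $x_n,z_n,x^*,\sigma$ by their quotients by $B$, and each map $F(\cdot)$ by $F(B\,\cdot)/B$. This preserves the assumptions and leaves $\psi_n$ and $\kappa$ unchanged. So we take $B=1$ in this section.

We shall trap the error inside a curved barrier $g(\psi_n(i))\le\psi_n(i)/2$. The curvature produces an inward drift that absorbs the noise. For $y\in(0,1]$ define
\[
h(y)=\frac{y}{\ell(y)},\qquad w(y)=\frac{(1-\alpha)y}{6\,\ell(y)^2},\qquad f(y)=\frac y2-h(y),\qquad g(y)=f(y)+w(y).
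\]
All four functions extend continuously to $y=0$ with value $0$. Note that $f(1)=1/6$, and that (\ref{step}) implies
\begin{equation}\label{step-w}
a_n(i)\,\sigma^2L(\nu_n(i))\le w(\psi_n(i))^2,\qquad i\in Y_n .
\end{equation}

\begin{lemma}\label{lem-barrier}
The following hold.
\begin{enumerate}[(i)]
\item $g$ is concave and $0\le g'\le1/2$. In particular, $0\le g(y)\le y/2$.
\item $w$ is increasing, and $w(sy)\ge s^2w(y)$ for $s,y\in(0,1]$.
\item Let $p\in(0,1]$, $y\in[0,1]$, $a\in[0,1/4]$ and $p'=(1-a)p+a\alpha y$. Then
\[
(1-a)f(p)+a\alpha g(y)\le f(p')-2a\,w(p).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t=1/\ell(y)\in(0,1/3]$ and $c=(1-\alpha)/6$. Then $dt/dy=t^2/y>0$, and
\[
h'(y)=t+t^2,\qquad w'(y)=c(t^2+2t^3),\qquad g'(y)=\tfrac12-t-(1-c)t^2+2ct^3 .
\]
Thus $h$ is convex. The last expression is decreasing in $t\in[0,1/3]$. It equals $1/2$ at $t=0$ and is at least $1/18$ at $t=1/3$. This proves (i). Part (ii) follows from $yw'(y)/w(y)=1+2t\in[1,2]$.

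In (iii) the linear terms cancel, and we must show that
\begin{equation}\label{jensen}
J\coloneqq(1-a)h(p)+a\alpha h(y)-h(p')\ \ge\ a\alpha w(y)+2a\,w(p).
\end{equation}
For $s,v\in(0,1]$, the bounds $\log(1/s)\ge1-s$ and $\ell(v)\ge3$ give
\begin{equation}\label{scale}
sh(v)-h(sv)=\frac{sv}{\ell(v)}\cdot\frac{\log(1/s)}{\ell(v)+\log(1/s)}\ \ge\ \frac34\,s(1-s)\frac{v}{\ell(v)^2}.
\end{equation}
We use the convexity of $h$ in two ways. First, $h(p')\le(1-a)h(p)+ah(\alpha y)$. By (\ref{scale}) with $s=\alpha$ (or trivially, if $y=0$),
\[
J\ge a\big(\alpha h(y)-h(\alpha y)\big)\ge\tfrac92\,a\alpha w(y).
\]
Second, let $s=(1-a)/(1-a\alpha)\in[3/4,1]$. Then $h(p')\le(1-a\alpha)h(sp)+a\alpha h(y)$ and $(1-a\alpha)(1-s)=a(1-\alpha)$. By (\ref{scale}),
\[
J\ge(1-a\alpha)\big(sh(p)-h(sp)\big)\ge\tfrac92\,s\,a\,w(p)\ge3a\,w(p).
\]
So the right side of (\ref{jensen}) is at most $(\frac29+\frac23)J\le J$.
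\end{proof}

The next lemma passes the barrier through the map. It is the only place in this section where convexity of the map is used.

\begin{lemma}\label{lem-map}
Let $F:\R^d\to\R$ be convex, nondecreasing and $\alpha$-Lipschitz for $\|\cdot\|$. Suppose that $\psi=z-x\in[0,1]^d$ and $|x(j)-x^*(j)|\le g(\psi(j))$ for all $j$. Then, with $y=(F(z)-F(x))/\alpha\in[0,1]$,
\[
|F(x)-F(x^*)|\le\alpha g(y).
\]
\end{lemma}

\begin{proof}
Every subgradient of $F$ has the form $\alpha q$ with $q\ge0$ and $\sum_jq(j)\le1$. For such $q$, concavity of $g$ and $g(0)=0$ give
\begin{equation}\label{average}
|q^T(x-x^*)|\le\sum_jq(j)g(\psi(j))\le g(q^T\psi).
\end{equation}
Let $\alpha q$ be a subgradient at $x$. Then $y\ge q^T\psi$, and so
\[
F(x)-F(x^*)\le\alpha q^T(x-x^*)\le\alpha g(q^T\psi)\le\alpha g(y).
\]
For the other direction, let $\alpha q$ be a subgradient at $x^*$ and put $v=q^T\psi$. If $v\le y$, then
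\[
F(x)-F(x^*)\ge\alpha q^T(x-x^*)\ge-\alpha g(v)\ge-\alpha g(y).
\]
If $v>y$, we apply the subgradient inequality to $z$ and use (\ref{average}):
\[
F(x)-F(x^*)=F(z)-F(x^*)-\alpha y\ge\alpha\big(v-g(v)-y\big)\ge-\alpha g(y).
\]
The last step holds because $t\mapsto t-g(t)$ is increasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $\tau$ be the first $n$ such that $|x_n(j)-x^*(j)|>g(\psi_n(j))$ for some $j$. By Lemma \ref{lem-barrier}(i), it suffices to prove $P(\tau<\infty)\le\delta$.

Fix a component $i$ and a sign $s\in\{-1,1\}$, and set
\[
\rho_n=\frac{\big(s(x_n(i)-x^*(i))-f(\psi_n(i))\big)_+}{w(\psi_n(i))}.
\]
We have $\rho_0=0$ because $\|x_0-x^*\|\le1/6=f(1)$. Also $\rho_n\le1$ for $n<\tau$. If $\tau<\infty$, then $\rho_\tau>1$ for at least one of the $2d$ choices of $(i,s)$.

Let $n<\tau$ and $i\in Y_n$. Write $a=a_n(i)$, $p=\psi_n(i)$, $p'=\psi_{n+1}(i)$, $y=y_{n+1}(i)$ and $M=M_{n+1}(i)$. By (\ref{iteration}),
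\[
x_{n+1}(i)-x^*(i)=(1-a)(x_n(i)-x^*(i))+a\big(F^i_{n+1}(x_n)-F^i_{n+1}(x^*)\big)+aM .
\]
Lemma \ref{lem-map} applies since $n<\tau$. Together with (\ref{width}) and Lemma \ref{lem-barrier}(iii), it gives
\begin{align*}
s(x_{n+1}(i)-x^*(i))-f(p')&\le(1-a)\big(f(p)+\rho_nw(p)\big)+a\alpha g(y)+asM-f(p')\\
&\le(1-a)\rho_nw(p)-2a\,w(p)+asM\\
&\le(1-a)^2\rho_nw(p)+a\big(sM-w(p)\big).
\end{align*}
The last line uses $\rho_n\le1$. Since $p'\ge(1-a)p$, Lemma \ref{lem-barrier}(ii) gives $w(p')\ge(1-a)^2w(p)$. Taking positive parts and dividing, we obtain
\begin{equation}\label{reflected}
\rho_{n+1}\le(\rho_n+D_{n+1})_+,\qquad n<\tau,
\end{equation}
where, for every $n\ge0$,
\[
D_{n+1}=\theta_n\big(sM_{n+1}(i)-w(\psi_n(i))\big),\qquad \theta_n=\frac{a_n(i)}{(1-a_n(i))^2\,w(\psi_n(i))}\quad\text{if } i\in Y_n,
\]
and $D_{n+1}=0$ if $i\notin Y_n$. In the latter case $\rho_{n+1}=\rho_n$, so (\ref{reflected}) still holds.

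Fix $k\ge1$. On the event $\{i\in Y_n,\ \nu_n(i)\ge k\}\in\F_n$, inequality (\ref{step-w}) gives
\[
L(k)\theta_n\sigma^2\le\frac{w(\psi_n(i))}{(1-a_n(i))^2}\le2w(\psi_n(i)).
\]
Therefore, by (\ref{subgaussian}), on this event
\[
E\big[e^{L(k)D_{n+1}}\,\big|\,\F_n\big]\le\exp\Big(L(k)\theta_n\big(\tfrac12L(k)\theta_n\sigma^2-w(\psi_n(i))\big)\Big)\le1 .
\]
The maximal inequality of Appendix A now yields
\begin{equation}\label{excursion}
P\Big(\sum_{n=0}^{N-1}I\{\nu_n(i)\ge k\}D_{n+1}>1\ \text{ for some } N\Big)\le e^{-L(k)}=\frac{\delta}{4dk^2}.
\end{equation}

Suppose that $\tau<\infty$ and $\rho_\tau>1$. Let $m$ be the last time before $\tau$ with $\rho_m=0$. Then $\rho_{n+1}>0$ for $m\le n<\tau$, so (\ref{reflected}) gives $\sum_{n=m}^{\tau-1}D_{n+1}\ge\rho_\tau>1$. Since $\rho_{m+1}\neq\rho_m$, we have $i\in Y_m$. With $k=\nu_m(i)$, the conditions $n\ge m$ and $\nu_n(i)\ge k$ are therefore equivalent, and the event in (\ref{excursion}) occurs. A union bound over $i$, $s$ and $k$ gives
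\[
P(\tau<\infty)\le2d\sum_{k\ge1}\frac{\delta}{4dk^2}<\delta. \qedhere
\]
\end{proof}

\section{Some Consequences}\label{sec-conseq}

The bound (\ref{mainbound}) holds at all times simultaneously. One may therefore choose the samples and the stopping time by looking at the widths. The bound also passes to functionals of the iterates, such as the maximum of a set of components.

\begin{corollary}\label{cor-functional}
On the event (\ref{mainbound}), for every $n$ and every convex nondecreasing $\Phi:\R^d\to\R$,
\[
|\Phi(x_n)-\Phi(x^*)|\le\tfrac12\big(\Phi(z_n)-\Phi(x_n)\big).
\]
\end{corollary}

\begin{proof}
Inequality (\ref{mainbound}) says that $x^*\le\frac12x_n+\frac12z_n$ and $x_n\le\frac23x^*+\frac13z_n$. Apply $\Phi$ to both inequalities and rearrange.
\end{proof}

We next check that the stepsizes allowed by (\ref{step}) are large enough to make the widths decay at the usual rate.

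\begin{corollary}\label{cor-rate}
Let $a_n(i)=\bar a(\psi_n(i),\nu_n(i))$ for $i\in Y_n$. The following hold on every sample path.
\begin{enumerate}[(a)]
\item If every component is updated infinitely often, then $\psi_n\to0$.
\item Let $\eta\in(0,1)$. Suppose that $\{0,\dots,n_0-1\}$ splits into $\lceil\frac{2}{1-\alpha}\log\frac1\eta\rceil$ intervals, in each of which every component is updated at least $1/\bar a(\eta/2,n_0)$ times. Then $\|\psi_n\|\le\eta$ for all $n\ge n_0$.
\end{enumerate}
On the event (\ref{mainbound}), it follows that $x_n\to x^*$ in case (a), and that $\sup_{n\ge n_0}\|x_n-x^*\|\le B\eta/2$ in case (b).
\end{corollary}

\begin{proof}
Fix a time $m$, and put $u=\|\psi_m\|$ and $u'=\frac{1+\alpha}2u$. By (\ref{width}), an update of $i$ at a time $n\ge m$ gives
\[
\psi_{n+1}(i)-\alpha u\le(1-a_n(i))\big(\psi_n(i)-\alpha u\big).
\]
So a component that is at most $u'$ remains so. While a component exceeds $u'$, its stepsize is at least $\bar a(u/2,\nu_n(i))$. Since $e^{-1}<1/2$, the component is at most $u'$ once these lower bounds add up to $1$. Part (a) follows by repeating this argument, because $\sum_k1/L(k)=\infty$. In (b), if $\|\psi_{n_0}\|>\eta$, then $u>\eta$ at the start of each interval. Each interval then multiplies $\|\psi\|$ by at most $\frac{1+\alpha}2\le e^{-(1-\alpha)/2}$. This gives $\|\psi_{n_0}\|\le\eta$, a contradiction.
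\end{proof}

For example, let $\sigma\ge(1-\alpha)B/6$, and suppose that every component is updated at least once in every $T$ consecutive steps. Then, with probability at least $1-\delta$, the error stays below $\epsilon$ from a time
\begin{equation}\label{cover}
n_0=\tO\Big(\frac{T\sigma^2}{(1-\alpha)^3\epsilon^2}\Big)
\end{equation}
on. The stepsizes use neither $T$ nor $\epsilon$.

\section{Applications to Reinforcement Learning}\label{sec-apps}

We first apply Theorem \ref{thm-main} to Q-learning with arbitrary actions. We then turn to greedy actions, for which the hypotheses of Corollary \ref{cor-rate} fail and a different argument is needed.

\subsection{Asynchronous Q-Learning}\label{sec-QL}

Consider a Markov decision process with finite state space $S$, finite action space $A$ and discount factor $\gamma\in(0,1)$. Put $d=|S||A|$ and $H=1/(1-\gamma)$. At time $n$ the learner is in state $X_n$ and takes action $Z_n$. Let $\F_n$ be the history up to and including $(X_n,Z_n)$. The learner then observes a reward $R_{n+1}\in[0,1]$ and a successor $\xi_{n+1}\in S\cup\{\partial\}$. Their joint conditional law given $\F_n$ depends only on $(X_n,Z_n)$.

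If $\xi_{n+1}\in S$, then $X_{n+1}=\xi_{n+1}$. If $\xi_{n+1}=\partial$, the episode ends and the next one starts from an arbitrary state $X_{n+1}$. The usual continuing problem is the case in which $\partial$ never occurs. Every table is taken to be zero at $\partial$. The optimal action values satisfy $0\le Q^*\le H$ and
\begin{equation}\label{bellman}
Q^*(X_n,Z_n)=E\big[R_{n+1}+\gamma V^*(\xi_{n+1})\,\big|\,\F_n\big],\qquad V^*(i)=\max_uQ^*(i,u).
\end{equation}

The Q-learning recursion \citep{WD} is
\begin{equation}\label{QL}
Q_{n+1}(i,u)=Q_n(i,u)+a(n)I\{X_n=i,Z_n=u\}\Big(R_{n+1}+\gamma\max_vQ_n(\xi_{n+1},v)-Q_n(i,u)\Big).
\end{equation}
We start it from $Q_0\equiv6H$. Let $\tQ_n$ follow the same recursion, with the same samples and stepsizes, from $\tQ_0\equiv0$. Let $\nu_n$ be the number of visits to $(X_n,Z_n)$ up to and including time $n$. The stepsize is
\begin{equation}\label{Qstep}
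a(n)=\frac{p_n^2}{H^2\,\ell(p_n)^4\,L(\nu_n)},\qquad p_n\coloneqq\frac{Q_n(X_n,Z_n)-\tQ_n(X_n,Z_n)}{6H}.
\end{equation}
The second table affects the first only through this scalar. It is fixed before the transition is observed, as in the classical convergence theory \citep{Tsitsiklis}. The algorithm stores $3d$ numbers. By induction, $0\le Q_n\le6H$ and $0\le\tQ_n\le H$.

\begin{corollary}\label{cor-Q}
However the actions are chosen, with probability at least $1-\delta$,
\begin{equation}\label{Qbound}
\tfrac12(Q_n-\tQ_n)\le Q_n-Q^*\le\tfrac32(Q_n-\tQ_n)\qquad\forall\,n\ge0 .
\end{equation}
\end{corollary}

\begin{proof}
Take $Y_n=\{(X_n,Z_n)\}$, $x_n=\tQ_n$, $z_n=Q_n$, $x^*=Q^*$ and $B=6H$. The map $Q\mapsto R_{n+1}+\gamma\max_vQ(\xi_{n+1},v)$ is convex and nondecreasing, and satisfies (\ref{contraction}) with $\alpha=\gamma$. Its value at $Q^*$ lies in $[0,H]$. By (\ref{bellman}) and Hoeffding's lemma, (\ref{subgaussian}) holds with $\sigma=H$. Then $\kappa=H^{-2}$, and (\ref{Qstep}) is the largest stepsize allowed by (\ref{step}). Apply Theorem \ref{thm-main}.
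\end{proof}

By Corollary \ref{cor-functional}, the same inequalities hold for the state values. The time (\ref{cover}) becomes $\tO(TH^5/\epsilon^2)$, the order of the cover time bound of \citet{Li20}. For a fixed ergodic sampling policy and tuned stepsizes, \citet{Li24} obtain the power $H^4$.

\subsection{Greedy Q-Learning}\label{sec-greedy}

Now let the actions be greedy,
\begin{equation}\label{greedy}
Z_n\in\arg\max_uQ_n(X_n,u),
\end{equation}
with ties broken arbitrarily. The loss at time $n$ is
\[
\Delta_n=V^*(X_n)-Q^*(X_n,Z_n)\in[0,H],
\]
and we call $\sum_{n<N}\Delta_n$ the regret. Corollary \ref{cor-pac} treats the other common definition. Let $\Delta_{\min}$ be the smallest positive value of $V^*(i)-Q^*(i,u)$, or $H$ if there is none. For $0<\epsilon\le H$, put
\[
\Lambda(\epsilon)=\log^4\Big(\frac{eH}{\epsilon}\Big)\,\log\Big(\frac{e\,dH^2}{\epsilon\,\delta}\Big).
\]
In this subsection $C$ denotes an absolute constant that may change from line to line.

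\begin{theorem}\label{thm-greedy}
Run (\ref{QL}), (\ref{Qstep}) and (\ref{greedy}) in any Markov decision process as above. With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}[(a)]
\item For every $\epsilon\in(0,H]$,
\[
\sum_{n=0}^\infty(\Delta_n-\epsilon)_+\le\frac{C\,dH^5\Lambda(\epsilon)}{\epsilon}.
\]
\item For every $N\ge1$,
\[
\sum_{n=0}^{N-1}\Delta_n\le C\log^2(eN)\sqrt{dH^5N\log\frac{e\,dHN}{\delta}} .
\]
\item $\sum_{n=0}^\infty\Delta_n\le C\,dH^5\Lambda(\Delta_{\min})/\Delta_{\min}$. In particular, from some time on every action taken is optimal.
\end{enumerate}
\end{theorem}

The time in (c) has no bound in terms of these parameters, since a state may be reached for the first time arbitrarily late.

Under greedy actions, the width need not become small in every component. The following deterministic lemma shows that it becomes small along the trajectory.

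\begin{lemma}\label{lem-path}
On every sample path and for every $\eta\in(0,1)$,
\[
\sum_{n=0}^\infty(p_n-\eta)_+\le\frac{4dH^3\,\ell(\eta)^4L(k_\eta)}{\eta},\qquad\text{where}\quad k_\eta=\Big\lceil\frac{8H^3\ell(\eta)^4}{\eta^2}\Big\rceil .
\]
\end{lemma}

\begin{proof}
Write $V_n(i)=\max_uQ_n(i,u)$, $\widetilde V_n(i)=\max_u\tQ_n(i,u)$ and $G(t)=(t-\eta)_+$. By (\ref{width}), the update at time $n$ changes the width of $(X_n,Z_n)$ from $p_n$ to
\[
p_n'=(1-a(n))p_n+a(n)\gamma y_{n+1},\qquad y_{n+1}=\frac{V_n(\xi_{n+1})-\widetilde V_n(\xi_{n+1})}{6H}.
\]

\emph{Step 1: the width that enters the target is, up to a small error, at most the next width visited.} We claim that
\begin{equation}\label{next}
y_{n+1}\le p_{n+1}+\frac{p_n}{2H}.
\end{equation}
If $\xi_{n+1}=\partial$, then $y_{n+1}=0$. Otherwise let $j=\xi_{n+1}=X_{n+1}$. Since $Z_{n+1}$ is greedy,
\[
6Hp_{n+1}=V_{n+1}(j)-\tQ_{n+1}(j,Z_{n+1})\ge V_{n+1}(j)-\widetilde V_{n+1}(j).
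\]
If $j\ne X_n$, the right side equals $6Hy_{n+1}$. If $j=X_n$, then $Q_n(j,Z_n)=V_n(j)\le6H$, so
\[
V_{n+1}(j)\ge Q_{n+1}(j,Z_n)\ge V_n(j)-a(n)(1-\gamma)V_n(j)\ge V_n(j)-6a(n).
\]
Also $\widetilde V_{n+1}(j)\le\widetilde V_n(j)+a(n)$, because $R_{n+1}\le1$ and $\widetilde V_n(j)\ge0$. Hence $y_{n+1}\le p_{n+1}+7a(n)/(6H)$, and (\ref{next}) follows from $a(n)\le p_n/81$.

Since $\gamma+\frac1{2H}\le1$, (\ref{next}) gives $\gamma y_{n+1}-\eta\le\gamma(p_{n+1}-\eta)+\frac1{2H}(p_n-\eta)$. Thus
\begin{equation}\label{nextG}
G(\gamma y_{n+1})\le\gamma G(p_{n+1})+\frac{G(p_n)}{2H}.
\end{equation}

\emph{Step 2: a potential that cancels the stepsize.} Let $\phi(t)=t^2/(H^2\ell(t)^4)$. This function is increasing, and $a(n)=\phi(p_n)/L(\nu_n)$. Define
\[
\Psi(t)=\int_\eta^{\eta+G(t)}\frac{dv}{\phi(v)},\qquad t\in(0,1].
\]
The integral is a concave function of its upper limit, and $G$ is convex. Therefore
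\[
\Psi(p_n')-\Psi(p_n)\le\frac{G(p'_n)-G(p_n)}{\phi(\max\{p_n,\eta\})}\le\frac{a(n)\big(G(\gamma y_{n+1})-G(p_n)\big)}{\phi(\max\{p_n,\eta\})}\le\frac{G(\gamma y_{n+1})-G(p_n)}{L(\nu_n)}.
\]
The last step is an equality if $p_n\ge\eta$. If $p_n<\eta$, it holds because $G(p_n)=0$ and $\phi(p_n)\le\phi(\eta)$.

Let $\Sigma_N=\sum_{n<N}G(p_n)$. Since $p_N\le1=p_0$, we have $\sum_{n<N}G(p_{n+1})\le\Sigma_N$. Summing the last display and using (\ref{nextG}) gives
\begin{equation}\label{telescope}
\frac{\Sigma_N}{2H}\le\sum_{n<N}L(\nu_n)\big(\Psi(p_n)-\Psi(p_n')\big).
\end{equation}

\emph{Step 3: summation for each pair.} Fix a state-action pair, and let $n_1<\dots<n_K$ be its visits before time $N$. Then $\nu_{n_k}=k$, $p_{n_1}=1$ and $p_{n_{k+1}}=p'_{n_k}$. Summation by parts and $\Psi\ge0$ bound the contribution of this pair to (\ref{telescope}) by
\[
L(1)\Psi(1)+\sum_{k=2}^K\big(L(k)-L(k-1)\big)\Psi(p_{n_k}).
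\]
The first term and the terms with $k\le k_\eta$ add up to at most $L(k_\eta)\Psi(1)$. For $k>k_\eta$ we have
\[
L(k)-L(k-1)\le\frac2{k_\eta}\le\frac{\phi(\eta)}{4H}\qquad\text{and}\qquad\Psi(p_{n_k})\le\frac{G(p_{n_k})}{\phi(\eta)} .
\]
Adding over the $d$ pairs gives
\[
\frac{\Sigma_N}{2H}\le dL(k_\eta)\Psi(1)+\frac{\Sigma_N}{4H}.
\]
Finally, $\Psi(1)\le H^2\ell(\eta)^4/\eta$. Rearrange and let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-greedy}]
We work on the event (\ref{Qbound}). Its left inequality gives $Q_n\ge Q^*$. Using (\ref{greedy}) and then its right inequality,
\[
V^*(X_n)\le\max_uQ_n(X_n,u)=Q_n(X_n,Z_n)\le Q^*(X_n,Z_n)+9Hp_n .
\]
So $\Delta_n\le9Hp_n$ for all $n$. Lemma \ref{lem-path} with $\eta=\epsilon/(9H)$ gives
\[
\sum_{n}(\Delta_n-\epsilon)_+\le\frac{324\,dH^5\ell(\eta)^4L(k_\eta)}{\epsilon}.
\]
Since $\ell(\eta)\le C\log(eH/\epsilon)$ and $\log k_\eta\le C\log(eH^2/\epsilon)$, this proves (a).

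For (b), take $\epsilon=\sqrt{dH^5\Lambda(H/N)/N}$, which is at least $H/N$. If $\epsilon>H$, the regret is trivially at most $N\epsilon$. Otherwise $\Lambda(\epsilon)\le\Lambda(H/N)$, and (a) bounds the regret by $N\epsilon+C\,dH^5\Lambda(H/N)/\epsilon=(1+C)N\epsilon$. For (c), use (a) and the inequality $\Delta_n\le2(\Delta_n-\Delta_{\min}/2)_+$.
\end{proof}

Much of the literature measures the loss through the value of the learner's whole future behavior. Let $J_n$ be the conditional expectation, given $\F_n$, of the discounted reward that the learner collects from time $n$ to the end of the current episode (forever, in a continuing problem). Put $W_n=V^*(X_n)-J_n$. The number of $n$ with $W_n>\epsilon$ is the sample complexity of exploration, and $(1-\gamma)\sum_{n<N}W_n$ is the regret studied by \citet{Singh}.

\begin{corollary}\label{cor-pac}
With probability at least $1-2\delta$, for all $\epsilon\in(0,H]$,
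\begin{equation}\label{Wbound}
\sum_{n=0}^\infty(W_n-\epsilon)_+\le\frac{C\,dH^7\Lambda(\epsilon/H)}{\epsilon}.
\end{equation}
On this event, for all $\epsilon\in(0,H]$ and $N\ge1$,
\[
\#\{n:W_n>\epsilon\}\le\frac{C\,dH^7\Lambda(\epsilon/H)}{\epsilon^2}\qquad\text{and}\qquad(1-\gamma)\sum_{n<N}W_n=\tO\big(\sqrt{dH^5N}\big).
\]
\end{corollary}

\begin{proof}
By (\ref{bellman}), $W_n=\Delta_n+\gamma E[I\{\xi_{n+1}\ne\partial\}W_{n+1}|\F_n]$. Iterating shows that $W_n\ge0$, and clearly $W_n\le H$. Fix $\epsilon$, and put $U_n=(W_n-\epsilon)_+\in[0,H]$ and $c_n=(\Delta_n-\epsilon/H)_+$. Since $\epsilon=\epsilon/H+\gamma\epsilon$,
\begin{equation}\label{Urec}
U_n\le c_n+\gamma E[U_{n+1}|\F_n].
\end{equation}
Let $\lambda=H^{-2}$ and $\beta=1-\frac1{2H}$. For $u\in[0,H]$ we have $e^{-\lambda u}\le1-\lambda u+\lambda^2u^2/2\le1-\lambda\beta u$. Hence $\exp(\lambda(\beta E[U_{n+1}|\F_n]-U_{n+1}))$ has conditional mean at most $1$. By Appendix A, with probability at least $1-\delta'$,
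\[
\beta\sum_{n<N}E[U_{n+1}|\F_n]\le\sum_{n<N}U_n+H+H^2\log\frac1{\delta'}\qquad\forall\,N .
\]
Multiply (\ref{Urec}) by $\beta$, sum over $n<N$, and use $\beta-\gamma=\frac1{2H}$. Letting $N\to\infty$ gives
\[
\sum_nU_n\le2H\Big(\sum_nc_n+H+H^2\log\frac1{\delta'}\Big).
\]
Apply this with $\epsilon=2^{-j}H$ and $\delta'=2^{-j}\delta$ for every $j\ge1$, and bound $\sum_nc_n$ by Theorem \ref{thm-greedy}(a). This proves (\ref{Wbound}) for these values of $\epsilon$. Rounding $\epsilon$ down to such a value proves it in general. The bound on the count is (\ref{Wbound}) at $\epsilon/2$. The bound on the sum follows by optimizing $\epsilon$, as in Theorem \ref{thm-greedy}(b).
\end{proof}

Since one run satisfies the bound on the count for all $\epsilon$, the algorithm is uniform-PAC in the sense of \citet{Dann17}. The next result, proved in Appendix B, shows that stepsizes driven by a local clock cannot replace (\ref{Qstep}), even if they are tuned to the horizon.

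\begin{proposition}\label{prop-clock}
For each $\gamma\in(0,1)$ there are $c_\gamma>0$ and $N_\gamma$ with the following property. Let $N\ge N_\gamma$, $q\in\R$ and $b(1),b(2),\ldots\in(0,1]$. Run (\ref{QL}) and (\ref{greedy}) with $Q_0\equiv q$ and $a(n)=b(\nu_n)$. Then in some model with two actions and one state besides $\partial$,
\[
E\sum_{n<N}\Delta_n\ge c_\gamma N^{(1+\gamma)/(2+\gamma)} .
\]
\end{proposition}

\noindent\textbf{Remark 3:} Theorem \ref{thm-main} applies to other schemes whose sampled target is convex, monotone and contractive. Examples are tabular TD(0), where the target is affine; soft Q-learning, where the maximum is replaced by a log-sum-exp; and value iteration on post-decision states, where the target is a maximum of affine functions. It does not apply to TD(0) with general linear function approximation, whose update is not monotone.

\section{Conclusions}\label{sec-concl}

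When the stepsize is tied to the remaining influence of the initial condition, that influence becomes an all-time, two-sided measure of the error. For Q-learning, the lower bound keeps the table optimistic and the upper bound controls the loss. Together they give $\sqrt N$ regret for the original update with greedy actions.

Several questions remain. Our regret bound exceeds the minimax one by a factor $H^2$, up to logarithms. Stepsizes that adapt to the variance of each target may remove part of it, and we do not know the best power of $H$ attainable with Watkins's update. Convexity is used in Lemma \ref{lem-map}, so zero-sum games need a new argument. So does the average reward problem, because the drift in Lemma \ref{lem-barrier} is proportional to $1-\alpha$.

\appendix
\section{Appendix A: Probabilistic Inequalities}

We use three standard facts.

\begin{enumerate}[(i)]
\item \emph{Maximal inequality} \citep{Ville}. Let $\{D_n\}$ be adapted to $\{\F_n\}$, with $E[e^{D_{n+1}}|\F_n]\le1$ for all $n\ge0$. Then $\exp(\sum_{n=1}^ND_n)$ is a nonnegative supermartingale, and for $t>0$,
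\[
P\Big(\sum_{n=1}^ND_n\ge t\ \text{ for some } N\Big)\le e^{-t}.
\]
\item \emph{Hoeffding's lemma.} If $M$ has mean zero and takes values in an interval of length $l$, then $Ee^{\lambda M}\le e^{\lambda^2l^2/8}$ for all real $\lambda$.
\item \emph{Anti-concentration.} Let $\zeta=\sum_{j\le k}\omega_j\varepsilon_j$, where the $\varepsilon_j$ are independent uniform signs and $\omega\neq0$. Then $P(\zeta\le-\|\omega\|_2/2)\ge3/32$. This follows from symmetry and the Paley--Zygmund inequality for $\zeta^2$, since $E\zeta^4\le3\|\omega\|_2^4$.
\end{enumerate}

\section{Appendix B: Stepsizes Driven by a Local Clock}

We prove Proposition \ref{prop-clock}. Let $K$ be the larger of $1$ and the supremum of $E\sum_{n<N}\Delta_n$ over the models in the proposition. It suffices to show that $K\ge cN^{(1+\gamma)/(2+\gamma)}$. Here $c$ denotes a positive constant that depends only on $\gamma$ and may change from line to line.

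Suppose first that $q<3/4$. Let both actions terminate, with rewards $1$ and $3/4$. The action chosen first has value above $q$ from then on, so it is chosen forever. For one of the two labelings it is the worse action with probability at least $1/2$. Hence $K\ge N/8$.

We may therefore assume that $m\coloneqq q-1/2\ge1/4$. Put
\[
P_k=\prod_{j=1}^k(1-b(j)),\qquad\Pi_k=\prod_{j=1}^k\Big(1-\frac{b(j)}H\Big)\in(0,1).
\]
Bernoulli's inequality gives $P_k\le\Pi_k^H$. Since $H-1\ge\gamma$,
\begin{equation}\label{products}
\Pi_k-P_k\ge\Pi_k(1-\Pi_k^{\gamma})\ge\gamma\,\Pi_k(1-\Pi_k).
\end{equation}

\medskip
\noindent\textbf{Part (i): Small regret forces the initial value to be forgotten}

\smallskip
\noindent Fix $1\le k\le N/2$ and let $\Delta=\min\{1,\gamma m\Pi_k\}/(2H)$. Action 1 pays $1/2$ and terminates. Action 2 pays $1/(2H)-\Delta$ and returns to the state. Then $V^*=1/2$, and action 2 has loss $\Delta$. Whenever action 2 is played it attains the maximum in its own target. So after $j$ plays of the respective action, the two values are
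\[
v_1(j)=\tfrac12+mP_j,\qquad v_2(j)=\tfrac12+m\Pi_j-H\Delta(1-\Pi_j).
\]
Both are nonincreasing in $j$, and (\ref{products}) gives $v_2(k)>v_1(k)$. Thus action 1 cannot be played for the $(k+1)$th time while action 2 has been played at most $k$ times. So action 2 is played at least $k$ times in the first $2k$ steps, and $K\ge k\Delta$.

If also $k>2HK$, this forces $m\Pi_k\le2HK/(\gamma k)$. Since $m\ge1/4$, we obtain
\begin{equation}\label{forget}
mP_k\le m^{1-H}(m\Pi_k)^H\le\Big(\frac{8HK}{\gamma k}\Big)^H,\qquad 2HK<k\le N/2 .
\end{equation}
Note that $H/(H-\frac12)=2/(1+\gamma)>1$. We can therefore choose $C_\gamma$, depending only on $\gamma$, such that $k=\lceil C_\gamma K^{2/(1+\gamma)}\rceil$ exceeds $2HK$ and makes the right side of (\ref{forget}) smaller than $1/(16\sqrt k)$. If this $k$ exceeds $N/2$, then $K\ge cN^{(1+\gamma)/2}$ and we are done. Otherwise $mP_k<1/(16\sqrt k)$, and in particular $P_k<1/4$.

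\medskip
\noindent\textbf{Part (ii): Once it is forgotten, the optimal action can be lost}

\smallskip
\noindent Keep this $k$ and let $\Delta=1/(16\sqrt k)$. Now both actions terminate. Action 1 pays $1/2-\Delta$, so its value never falls below $1/2-\Delta$. The $j$th play of action 2 pays $(1+\varepsilon_j)/2$, where the $\varepsilon_j$ are independent uniform signs. After $k$ plays its value is
\[
\frac12+mP_k+\frac12\sum_{j=1}^k\omega_j\varepsilon_j,\qquad\omega_j=b(j)\prod_{l=j+1}^k(1-b(l)).
\]
Here $\sum_j\omega_j=1-P_k\ge1/2$, so $\|\omega\|_2\ge1/(2\sqrt k)$. By Appendix A(iii), with probability at least $3/32$ this value is less than $\frac12+\Delta-2\Delta=\frac12-\Delta$. On that event action 2 is played at most $k\le N/2$ times. Therefore
\[
K\ge\frac3{32}\cdot\frac N2\cdot\frac1{16\sqrt k}\ge cNK^{-1/(1+\gamma)},
\]
which gives $K\ge cN^{(1+\gamma)/(2+\gamma)}$. \qed

\end{document}
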